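# On-line Q-Learning at Every State: Fractional Iterates of the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns while it controls can be judged by its total loss or by its loss at each state separately. The first criterion leads to the familiar theory of logarithmic regret. The second was used by Cybenko, Gray and Moizumi, who asked how quickly the cost-to-go observed at a state can approach its optimal value. This paper determines the order of that rate in expectation. For communicating discounted processes with $S$ states, the best regret that can be guaranteed over the first $n$ visits to every state is the logarithm of $n$ iterated $1/S+o(1)$ times. For two states this is a functional square root of the logarithm. Q-learning with a suitable exploration schedule comes arbitrarily close to this order. More generally, we give a necessary and sufficient condition for prescribed orders to be attainable on any semialgebraic family of processes. The best order for a process with a unique optimal policy is determined by a mean payoff game, and every rational number in $(0,1]$ occurs. In general no strategy is best for all processes at once, and logarithmic total regret forces linear regret at some state.

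## 1 Introduction

There are two natural ways to keep score in on-line learning. One adds up all losses and compares the sum with the elapsed time. The other keeps a separate account for each state and compares it with the number of visits to that state. The second is more demanding, because a controller can have a very small total loss while behaving badly in every situation that it meets only rarely.

Cybenko, Gray and Moizumi [8] adopted the second view. They call a strategy *asymptotically optimal on average* for a state if the discounted costs observed after visits to that state have an average converging to the optimal cost-to-go. They obtained this property, together with convergence of Q-learning, at the states of positive stationary probability under the optimal policy. Their theorem leaves out the other states, and they posed the speed of convergence as an open question.

We measure this speed by the *statewise regret*, the expected excess cost-to-go accumulated over the first $n$ visits to a state. Three lines of earlier work bear on it.

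- **Convergent exploration** – Singh, Jaakkola, Littman and Szepesvári [19] explore with probability $c/n$ on the $n$th visit to a state. This makes the policy optimal in the limit at every state, but their result gives no rate. Finite-time bounds for on-line Q-learning have appeared recently [16, 18], in terms of elapsed time.

- **Total regret** – The logarithmic theory of Lai and Robbins [14] has been extended to controlled Markov chains [11, 13]. For communicating processes with average cost, Boone and Maillard [6] and Boone [5] identify the optimal constant. The usual discounted regret [12] adds up the same excess costs as we do, but pools all states. Separate accounts for groups have been studied for contextual bandits [17], where actions do not affect which group comes next.

- **Navigation** – Al Marjani, Garivier and Proutiere [2] study the flow constraints that a single trajectory places on sampling. They show that an exploration probability $t^{-\alpha}$ can fail on a chain of $S$ states when $\alpha>1/(S-1)$. Their chain is the closest precursor of our worst case.

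An informal argument shows why separate accounts change the answer. Suppose that each state may spend only $f(n)$ of its first $n$ visits on inferior actions. A state reached only through an inferior action then receives $f(n)$ visits, and it can pass on only $f(f(n))$ of them. An experiment that takes $S$ inferior actions in a row is performed $f(f(\cdots f(n)))$ times. About $\log n$ such experiments are needed to justify $n$ uses of the favored action at the starting state. So $f$ should be an $S$th root of the logarithm under composition.

In a general process, states supply one another with both visits and evidence. We show that, on the right scale, these requirements become a finite system of max-plus inequalities, and that this system is the only obstruction. Table 1 compares the resulting theory with the classical one.

| | Total regret (average cost) | Statewise regret |
|---|---|---|
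| Clock | Elapsed time | Visits to the state |
| Typical rate | Logarithm | Fractional iterate of the logarithm |
| The process determines | The leading constant | The order of iteration |
| Relevant mathematics | Linear programming | Mean payoff games |
| One strategy best throughout | Yes | No |

Table 1: Total vs. Statewise Regret

Section 2 defines the criterion and the scale of rates. Section 3 analyzes a simple form of Q-learning. Section 4 proves the main theorem, which characterizes the attainable rates, and Section 5 derives the optimal orders from it. Section 6 discusses what remains open.

## 2 Markov Decision Processes and Statewise Regret

Let $X$ be a set of $S$ states, each with finitely many actions, and let $Z$ be the set of state-action pairs. We fix an initial state, a discount factor $0<\gamma<1$, and a finite set of possible costs in $[0,1]$ that contains $0$ and $1$. A *process* $M$ assigns to each pair $z$ a distribution $P(\cdot\mid z)$ of *outcomes* $(k,y)$, where $k$ is the cost and $y$ is the next state. At time $t$ the pair $z_t=(x_t,a_t)$ produces the outcome $(k_t,x_{t+1})$. We may suppose that the successive outcomes of each pair are drawn independently in advance.

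The *support* $G(M)$ is the set of triples $(z,k,y)$ of positive probability. A set of triples is *connected* if every pair appears in it and its transitions make $X$ a strongly connected directed graph. We assume that every process is *communicating*, meaning that its support is connected. This is the hypothesis of [8] when stationary policies may randomize.

The learner knows a family $\mathcal M$ containing the true process. The family of all communicating processes is denoted by $\mathcal F$. A *strategy* chooses actions from the observed history, possibly at random. It is *persistent* if, in every process of $\mathcal M$, it uses every pair infinitely often with probability 1. This is the sampling requirement of Watkins' theorem [20]. We write $N_t(z)$ and $N_t(x)$ for the numbers of uses of $z$ and visits to $x$ before time $t$.

Let $V^*$ and $Q^*$ be the optimal discounted cost-to-go and Q-values. Put $\Delta(x,a)=Q^*(x,a)-V^*(x)$, and call a pair *suboptimal* if $\Delta>0$. Let $v_t=\sum_{i\ge0}\gamma^ik_{t+i}$ be the observed cost-to-go, and let $\tau_j$ be the time of the $j$th visit to $x$. The *statewise regret* of a persistent strategy is

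$$R_x^M(n)=E\sum_{j=1}^n\big(v_{\tau_j}-V^*(x)\big).$$

Thus $R_x^M(n)/n$ is the bias of the average studied in [8]. The *total regret* is $E\sum_{t<T}(v_t-V^*(x_t))$.

The variables $\zeta_t=k_t+\gamma V^*(x_{t+1})-Q^*(z_t)$ are bounded martingale differences. Telescoping gives $v_t-V^*(x_t)=\sum_i\gamma^i(\Delta(z_{t+i})+\zeta_{t+i})$, and therefore

$$R_x^M(n)=\sum_{i\ge0}\gamma^i\,E\sum_{j=1}^n\Delta(z_{\tau_j+i}).\tag{1}$$

In particular, $R_x^M(n)$ is nondecreasing. It is at least $\Delta(x,a)$ times the expected number of uses of $a$ in the first $n$ visits to $x$.

Call a persistent strategy *consistent* if $R_x^M(n)=O(\sqrt n)$ for all $x$ and all $M\in\mathcal M$. Such a strategy is asymptotically optimal on average at every state, with probability 1. Indeed, $n^{-1}\sum_{j\le n}\zeta_{\tau_j+i}\to0$ for each $i$, and dominated convergence handles the sum over $i$. The remaining part $W_n=\sum_i\gamma^i\sum_{j\le n}\Delta(z_{\tau_j+i})$ is nondecreasing and satisfies $E\sum_l2^{-l}W_{2^l}<\infty$, so $W_n/n\to0$.

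Our rates are defined through the generalized exponential of Clenshaw and Olver [7]:

$$\phi(s)=s\quad(0\le s\le1),\qquad \phi(s)=e^{\phi(s-1)}\quad(s\ge1).$$

Let $\psi=\phi^{-1}$, and call $\psi(u)$ the *height* of $u$. Taking a logarithm lowers the height by one. For $\theta>0$ and $u\ge1$, put

$$L_\theta(u)=\phi\big(\max\{1,\psi(u)-\theta\}\big).$$

Then $L_1(u)=\max\{1,\ln u\}$ and $L_\theta\circ L_{\theta'}=L_{\theta+\theta'}$. So $L_\theta$ is the logarithm iterated $\theta$ times. Fractional iterates also arise, again through self-composition, in circuit complexity [15].

For $s\ge1$ we have $\phi'(s)=\phi(s)\phi'(s-1)$. Hence $\phi$ is convex, and $\phi'(s)\ge\phi(s)\ge e^{s-1}$ for $s\ge1$. Convexity of $\ln\phi(s)=\phi(s-1)$ shows that

$$L_\theta(u)/u\ \text{ is nonincreasing.}\tag{2}$$

Convexity of $\ln\ln\phi(s)=\phi(s-2)$ shows that, for $b\ge 1$,

$$\phi(s+\eta)\ge\phi(s)^b\quad\text{if } s\ge3\text{ and }\eta e^{s-3}\ge\ln b.\tag{3}$$

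Consequently, for fixed $C,b>0$,

$$\psi(Cu^b)-\psi(u)\to0\quad\text{as }u\to\infty.\tag{4}$$

If $0<\theta<1$, it follows that $L_\theta(n)$ eventually exceeds every power of $\ln n$. It is also eventually smaller than $\exp((\ln n)^b)$ for every $b>0$.

A strategy *attains order* $\theta$ in $M$ if, for every state $x$ and every $0<\theta'<\theta$,

$$R_x^M(n)\le L_{\theta'}(n)\quad\text{for all large }n.$$

Larger orders are better. Logarithmic regret has order 1.

Finally, call a random variable $m\ge1$ *light* if $\Pr(m>u)\le Ce^{-c\sqrt u}$ for all $u\ge 0$. Constant multiples and finite maxima of light variables are light. If $m$ is light, then $\exp(m^{1/4})$ has finite moments of all orders. Here and below, $c$ and $C$ are positive deterministic constants. They may change from line to line and may depend on the process and other fixed data.

## 3 Q-Learning with Local Clocks

As in [8], samples are stored and the Q-table is updated in complete sweeps. Start with $Q_0=0$. As soon as every pair has produced $j$ outcomes, set

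$$Q_j(z)=\Big(1-\frac1j\Big)Q_{j-1}(z)+\frac1j\Big(k+\gamma\min_aQ_{j-1}(y,a)\Big)$$

for all $z$, where $(k,y)$ is the $j$th outcome of $z$. On the $n$th visit to a state, choose a uniformly random action with probability

$$\epsilon(n)=L_\theta(n)/n.$$

Otherwise choose a greedy action from the latest table.

**Theorem 1** – If $0<\theta<1/S$, this strategy is persistent and attains order $\theta$ in every communicating process. Moreover, $Q_j\to Q^*$ with probability 1.

**Proof** – We bound the number of sweeps needed, then the time needed to complete them, and then the regret.

*Step 1. The Table* – Estimates of this kind are standard [10], but we need a particular tail bound. Let $\mathcal B$ be the Bellman operator and let $\Gamma=1/(1-\gamma)$. All tables take values in $[0,\Gamma]$, and

$$Q_j=\frac1j\sum_{i=0}^{j-1}(\mathcal BQ_i+\omega_i),$$

where the $\omega_i$ are bounded martingale differences. Azuma's inequality gives a light $m$ such that $\|j^{-1}\sum_{i<j}\omega_i\|_\infty\le j^{-1/4}$ for all $j\ge m$. For these $j$, the errors $e_j=\|Q_j-Q^*\|_\infty$ satisfy

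$$e_j\le\frac\gamma j\sum_{i<j}e_i+j^{-1/4}.$$

Put $b=(1-\gamma)/4$, $\gamma'=\gamma/(1-b)<1$ and $\Gamma'=(\Gamma+1)/(1-\gamma')$. We claim that $e_j\le\Gamma'(m/j)^b$ for $j\ge1$. This is clear for $j\le m$. For $j>m$, induction gives

$$e_j\le\Gamma/j+\gamma'\Gamma'(m/j)^b+j^{-1/4}\le\Gamma'(m/j)^b.$$

Thus $Q_j\to Q^*$, and there is a light $m_1$ such that every greedy action of $Q_j$ is optimal for $j\ge m_1$.

*Step 2. The Visit Counts* – Draw the random choices for each visit to each state in advance. For an integer $l$, let $n_l$ be the least $n$ with $L_\theta(n)\ge l$. Consider the number of times that a given action is chosen at random in the first $n_l$ visits to its state. This is a sum of independent indicators, with mean at least $l/|Z|$ by (2).

By Chernoff's bound, this number is at least $cl$ for all $l$ beyond a light variable. Likewise, for all $l$ beyond a light variable, the first $l$ outcomes of each pair contain each possible next state at least $cl$ times. So once $L_\theta(N_t(x))$ exceeds a suitable light variable, every pair at $x$ and every possible successor of $x$ has count at least $cL_\theta(N_t(x))$.

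Choose $\theta<\bar\theta<1/S$. By (4), $cL_\theta\ge L_{\bar\theta}$ for large arguments. Hence there is a light $m_2\ge m_1$ such that

$$L_{\bar\theta}(N_t(x))\ge m_2\quad\Longrightarrow\quad N_t(x,a),\ N_t(y)\ \ge\ L_{\bar\theta}(N_t(x))$$

for all actions $a$ and successors $y$ of $x$.

Some state has been visited at least $t/S$ times, and every state is within $S-1$ transitions of it. Therefore every pair has count at least $L_{S\bar\theta}(t/S)$, provided that this quantity is at least $m_2$. This proves persistence.

Since $S\bar\theta<1$, we have $L_{S\bar\theta}(t/S)\ge(\ln t)^4$ for large $t$. All greedy actions are therefore optimal from time $T_0=\lceil C+\exp(m_2^{1/4})\rceil$ onward, and $ET_0<\infty$.

*Step 3. The Regret* – Fix $i$ in (1). The times $\tau_1+i,\dots,\tau_n+i$ are distinct stopping times, and at most $T_0$ of them precede $T_0$. If one of them is the $l$th visit to the state then occupied, the conditional probability of a random action is $\epsilon(l)$. Each value of $l$ occurs at most $S$ times. Since $\epsilon$ is nonincreasing, the expected number of random actions at these times is at most

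$$S\sum_{l\le n}\epsilon(l)\le S(1+\ln n)L_\theta(n).$$

It follows that $R_x^M(n)\le\Gamma^2\big(ET_0+S(1+\ln n)L_\theta(n)\big)$. Because $\theta<1$, this is at most $L_\theta(n)^2$ for large $n$. Now apply (4). ∎

## 4 Universal On-line Strategies

We now ask which orders can be attained by any strategy at all, allowing the order to vary with the process. The answer involves functions $h:Z\to\mathbf R$, which represent the heights of the visit counts up to a common shift. For any function on $Z$ we write

$$h(x)=\max_ah(x,a),\qquad h(D)=\max_{z\in D}h(z),\qquad h(\emptyset)=-\infty.$$

The count $N_t(x)$ keeps its earlier meaning.

Let $G$ be a connected set of triples and let $U$ be a nonempty proper subset of $X$. Let $\mathrm{out}(U)$ consist of the pairs at states of $U$ that have a transition in $G$ leaving $U$. Call $h$ *$G$-balanced* if

$$h(\mathrm{out}(U))=h(\mathrm{out}(X\setminus U))\quad\text{for every such }U.$$

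Constant functions are balanced. Balance is preserved by pointwise maxima, by limits, and by composition with an increasing function. It is a max-plus form of the navigation constraints of [2, 6].

The following lemma shows that balanced sampling quotas can be met with only a constant factor of waste, however unequal they are. For constant quotas, the policy in the lemma is the auxiliary process of [8].

**Lemma 1** – Let $G\subseteq G(M)$ be connected and let $w\ge1$ be $G$-balanced. Starting anywhere, choose actions at each state with probabilities proportional to $w$. Stop when every pair $z$ has been used at least $w(z)$ times, or when a triple outside $G$ occurs. Then the expected number of steps taken at any state $y$ is at most $Cw(y)$, where $C$ depends only on $M$.

**Proof** – Deleting the outcomes outside $G$ couples the run with a run in the process conditioned on $G$. There are finitely many choices of $G$, so it suffices to treat $G=G(M)$.

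For each value $\lambda$ of $w$, let $Z_\lambda=\{z:w(z)\ge\lambda\}$. If $(x,a)\in Z_\lambda$ can lead to $x'$, then $x$ can be reached from $x'$ using pairs in $Z_\lambda$. Otherwise the set $U$ of states so reachable from $x'$ would violate balance.

Choosing uniformly among the available pairs of $Z_\lambda$ therefore defines a chain with no transient states, on the states that have such a pair. This chain has a stationary distribution $\nu_\lambda$ on pairs whose support is exactly $Z_\lambda$. Only finitely many sets $Z_\lambda$ are possible, so we may take $\nu_\lambda\ge c$ on its support. Summing over the distinct values of $w$, the measure $\mu=\sum_\lambda\lambda\nu_\lambda$ satisfies

$$cw\le\mu\le|Z|w,\qquad \sum_a\mu(x,a)=\sum_{z,k}\mu(z)P(k,x\mid z).$$

So $\mu$ is a stationary measure for the policy proportional to $\mu$. The action probabilities of that policy are within constant factors of ours.

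The Markov chain tree theorem [3] says that the stationary probability of $x$ in a finite irreducible chain is proportional to a sum over the spanning trees directed toward $x$. Each tree contributes the product of its transition probabilities. Hence our policy has a stationary measure $\pi$ on pairs with $cw\le\pi\le Cw$.

Let our policy run indefinitely, and charge one unit for each step at $y$. The successive triples form an irreducible chain with stationary measure $\pi(z)P(k,x'\mid z)$. Fix a triple $e=((x,a),k,x')$. By the cycle formula for stationary measures, the expected charge from state $x'$ through the next occurrence of $e$ is

$$\frac{\sum_{a'}\pi(y,a')}{\pi(x,a)P(k,x'\mid x,a)}\le\frac{Cw(y)}{w(x,a)}\le Cw(y).$$

In particular, $x$ is reached from $x'$ at expected charge at most $Cw(y)$. The reversed transition graph is strongly connected, so a bound of the same form holds between any two states.

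To meet the quota of $(x,a)$, it suffices to reach $x'$ and then wait for $\lceil w(x,a)\rceil$ occurrences of $e$. This has expected charge at most $Cw(y)$. Summing over pairs finishes the proof. ∎

Call $M'\in\mathcal M$ an *alternative* to $M$ if $G(M)\subseteq G(M')$. This includes $M'=M$. Let $D(M,M')$ be the set of pairs whose outcome distributions differ in the two processes.

A family is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities in the outcome probabilities. Examples are $\mathcal F$, every finite family, and the family with given transition probabilities and unknown costs.

**Theorem 2** – Let $\mathcal M$ be a semialgebraic family of communicating processes. Let $\theta:\mathcal M\to(0,\infty)$ take finitely many values, each on a semialgebraic set. The following are equivalent.

1. Some persistent strategy attains order $\theta(M)$ in every $M\in\mathcal M$.
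2. Every $M\in\mathcal M$ has a $G(M)$-balanced function $h$ such that

$$h(x,a)\le\max\big\{h(x)-\theta(M'),\ 1+h(D(M,M'))\big\}\tag{5}$$

whenever $M'$ is an alternative to $M$ and $(x,a)$ is suboptimal in $M'$.

Condition (5) offers two ways to justify an action that would be a mistake in $M'$. Either it is used rarely enough to be affordable there, or it is used at most exponentially more often than some pair that distinguishes $M'$ from $M$. Ties between optimal actions are allowed.

**Proof** – Steps 1 and 2 prove that the first statement implies the second. Steps 3 to 6 prove the converse.

*Step 1. The Evidence Needed to Use a Pair* – We use a pathwise form of the change of measure in [14]. Fix any persistent strategy, an alternative $M'$ to $M$, and a pair $z=(x,a)$ that is suboptimal in $M'$. Let $D=D(M,M')$ and $\Sigma_t=\sum_{z'\in D}N_t(z')$. Choose $\rho\ge2$ bounding the ratios of outcome probabilities in $M$ to those in $M'$. We claim that, with probability 1 in $M$,

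$$N_t(z)\le\max\big\{R_x^{M'}(N_t(x))^{3/2},\ \rho^{6\Sigma_t}\big\}\quad\text{for all large }t.\tag{6}$$

Let $T_j$ be the first time $t$ at which

$$N_t(z)\ge2^j,\qquad R_x^{M'}(N_t(x))\le2^{2(j+1)/3},\qquad \rho^{\Sigma_t}\le2^{(j+1)/6}.$$

Let $n_j\le\infty$ be the supremum of the $n$ with $R_x^{M'}(n)\le2^{2(j+1)/3}$. By (1), the expected number of uses of $z$ in the first $n_j$ visits to $x$ is at most $C2^{2j/3}$ in $M'$. Markov's inequality gives $\Pr_{M'}(T_j<\infty)\le C2^{-j/3}$.

On the event $T_j=t$, the likelihood ratio of the history in $M$ to that in $M'$ is at most $\rho^{\Sigma_t}\le2^{(j+1)/6}$. Hence $\Pr_M(T_j<\infty)\le C2^{-j/6}$, and almost surely only finitely many $T_j$ are finite. If the inequality in (6) fails at a time $t$ with $2^j\le N_t(z)<2^{j+1}$, then $T_j\le t$. Since $N_t(z)\to\infty$, the claim follows.

*Step 2. From Counts to Heights* – Assume the first statement, and put $h_t(z)=\psi(N_t(z))$. By (4), $\psi(N_t(x))=h_t(x)+o(1)$. If $D$ is nonempty, then also $\psi(\rho^{6\Sigma_t})=1+h_t(D)+o(1)$. If $D$ is empty, the second term in (6) equals 1 and is eventually irrelevant. Thus $h_t$ satisfies (5) up to $o(1)$.

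There are only finitely many distinct inequalities (5), because each is determined by $z$, $\theta(M')$ and $D$. So with probability 1 the conclusion holds for all of them together.

The numbers of transitions out of and into a set $U$ differ by at most one. By the strong law, the first is eventually within constant factors of the largest count in $\mathrm{out}(U)$. The same is true of the second and $\mathrm{out}(X\setminus U)$. By (4), $h_t$ is balanced up to $o(1)$.

Fix a trajectory with these properties. Balance and (5) together form a finite list of inequalities of the type

$$h(z)\le\max_{z'}\{h(z')+\ell_{z'}\},$$

where the range of $z'$ and the constants $\ell_{z'}$ depend on the inequality. Along some subsequence of times, the same term attains the maximum for $h_t$ in each inequality. For each selected term, draw an arc from $z$ to $z'$ of length $\ell_{z'}$.

Adding the approximate inequalities around a cycle and taking the limit shows that every cycle has nonnegative length. Let $h(z)$ be the least length of a path starting at $z$, the empty path included. This function satisfies all the inequalities exactly, which proves the second statement.

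*Step 3. Testing a Pair* – Now assume the second statement. Let $K\subseteq Z$ be nonempty, let $P_K$ be a vector of outcome distributions for the pairs in $K$, and let $G$ be a set of triples. Define $\Theta(z,K,G,P_K)$ to be the largest value of $\theta(M')$ over those $M'\in\mathcal M$ such that

- $M'$ agrees with $P_K$ on $K$,
- $G\subseteq G(M')$, and
- $z$ is suboptimal in $M'$.

If there is no such $M'$, the value is 0.

The Tarski–Seidenberg theorem [4] says that a set defined by polynomial inequalities, Boolean operations and real quantifiers is semialgebraic. Suboptimality can be expressed in this way through Bellman's equation. So for each $K$ there is a finite list of polynomials in $P_K$ whose signs determine $\Theta$ for all $z$ and $G$.

Given $m$, evaluate these polynomials at the empirical distributions of the first $m$ outcomes of each pair in $K$. Read any value of magnitude at most $m^{-1/4}$ as zero. Shrinking thresholds are a familiar device in hypothesis testing; compare [9]. The resulting signs give an estimate of $\Theta$, which we take to be 0 if no $P_K$ has those signs.

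Fix the true process $M$. The polynomials are Lipschitz on the set of probability vectors, so Hoeffding's inequality bounds the probability of a wrong sign by $Ce^{-c\sqrt m}$. Hence there is a light integer $m_0$ such that all signs, for all $K$, are right for every $m\ge m_0$. We enlarge $m_0$, keeping it light, so that the first $m_0$ outcomes of each pair include all of its possible outcomes.

*Step 4. The Strategy* – In round 0, choose uniformly random actions until the set of observed triples is connected. This takes finite expected time.

At the start of round $r\ge1$, let $G$ be the set of observed triples and let $m_K$ be the smallest count among the pairs in $K$. Let $\hat\Theta(z,K)$ be the estimate from Step 3 for this $G$ and $m=m_K$. Put $\eta_r=1/(1+\psi(r))$, which decreases to 0.

Call $w:Z\to[1,\phi(r)]$ *permitted* if it is $G$-balanced and, for every $z=(x,a)$ with $w(z)>1$, there is a nonempty $K$ such that

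$$w(z)\le\exp(m_K^{1/4})\quad\text{and}\quad\psi(w(z))\le\psi(w(x))-(1-\eta_r)\hat\Theta(z,K).\tag{7}$$

The permitted functions form a compact set. It contains the constant 1 and is closed under pointwise maxima, so it has a greatest element $w_r$. Round $r$ is the run of Lemma 1 with $G$ and $w_r$.

A round that fails to meet its quotas enlarges $G$, so at most $J=|G(M)|$ rounds fail. At the start of round $r$, every count is therefore at least $r-J$. In particular, the strategy is persistent.

*Step 5. The Counts Grow Quickly* – Take the function $h$ given for $M$, shifted so that $-H\le h\le0$ for a constant $H$. It is used only in the analysis. Let $r_0=\max\{m_0+J,r_*\}$, where $r_*$ is a sufficiently large deterministic integer. From round $r_0$ onward we have $G=G(M)$, every estimate is right, and every quota is met. Define

$$s_{r_0}=\psi(r_0)-1,\qquad s_r=s_{r-1}+\eta_r/2\quad(r>r_0),\qquad g_r=s_r+(1-\eta_r)h.$$

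For large $r$ we have $\psi(r)-\psi(r-1)\le1/(r-1)\le\eta_r/2$. It follows that

$$\psi(r)-1-H\le g_r\le r\qquad(r\ge r_0).\tag{8}$$

We claim that at the end of round $r\ge r_0$, every pair $z$ has count at least $\phi(g_r(z))$. For $r=r_0$ this holds because $\phi(g_{r_0})\le\ln r_0\le r_0-J$. For $r>r_0$ it suffices to show that $w=\phi(g_r)$ is permitted. This function is balanced, and it has the required range by (8).

Given $z=(x,a)$, choose

$$K=\{z':h(z')\ge h(z)-1\}.$$

Any $M'$ in the definition of $\Theta$ is an alternative that agrees with $M$ on $K$, so $1+h(D(M,M'))<h(z)$. Then (5) gives $\theta(M')\le h(x)-h(z)$. Thus $\hat\Theta(z,K)\le h(x)-h(z)$, and this remains true if there is no such $M'$. This proves the second inequality in (7).

For $z'\in K$, using $h\le0$ and $\eta_r\le\eta_{r-1}$, we have

$$g_{r-1}(z')\ge s_{r-1}+(1-\eta_r)(h(z)-1)=g_r(z)-1+\eta_r/2.$$

By induction and (3),

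$$m_K\ge\phi\big(g_r(z)-1+\eta_r/2\big)\ge\phi\big(g_r(z)-1\big)^4=(\ln w(z))^4.$$

Here (3) applies for large $r_*$, by (8) and because $\eta_re^{\psi(r)}\to\infty$. This is the first inequality in (7), and the claim follows.

For $r\ge2r_0$ we have $s_r\ge r\eta_r/4\ge\sqrt r+H$, again for large $r_*$. So every pair has been used at least $n$ times by the end of round

$$\kappa=2r_0+\lceil\psi(n)^2\rceil.$$

*Step 6. The Regret at Each State* – Fix $0<\theta'<\theta(M)$ and write $f=L_{\theta'}$. Choose a deterministic $r_1\ge 1$ such that $(1-\eta_r)\theta(M)\ge\theta'$ for $r\ge r_1$. The rounds before $r_1$ have finite total expected length, by Lemma 1 and the bound $w_r\le\phi(r)$.

Let $r\ge r_1$, and let $z=(y,a)$ be suboptimal in $M$ with $w_r(z)>1$. Take $K$ as in (7). There are two cases.

- If $m_K<m_0$, then $w_r(z)\le\Xi$, where $\Xi=\exp(m_0^{1/4})$.
- If $m_K\ge m_0$, the estimate is right, and $M$ itself qualifies in the definition of $\Theta$. Hence $\hat\Theta(z,K)\ge\theta(M)$ and $w_r(z)\le f(w_r(y))$.

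Let $\xi_r$ be the least nonnegative number such that $w_r(y,a)\le f(w_r(y))+\xi_r$ for all suboptimal pairs. It is determined by the history at the start of round $r$, and we have shown that $\xi_r\le\Xi$. During that round, the conditional expectation of $\Delta$ at a step in state $y$ is at most

$$C\,\frac{f(w_r(y))+\xi_r}{w_r(y)}.$$

Fix $x$ and $i$ in (1). Let $I_r$ indicate that round $r$ starts no later than $\tau_n+i$. Condition on the history at the start of the round. By Lemma 1, the expected number of the times $\tau_1+i,\dots,\tau_n+i$ that fall in this round at state $y$ is at most $I_r\min\{n,Cw_r(y)\}$.

By (2), $\min\{n,u\}f(u)/u\le f(n)$ for all $u\ge1$. The expected contribution of round $r$ is therefore at most $C\,E[I_r(f(n)+\xi_r)]$. Each round contains at least one step, so Step 5 gives $\sum_{r\ge1}I_r\le\kappa+i$. Since $m_0$ is light,

$$E\sum_{j\le n}\Delta(z_{\tau_j+i})\le C+C\,E\big[(\kappa+i)(f(n)+\Xi)\big]\le C(1+i)\psi(n)^2f(n).$$

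Summing in (1) gives $R_x^M(n)\le C\psi(n)^2f(n)$. For large $n$ we have $f(n)\ge e^{\psi(n)-\theta'-1}$, so the regret is eventually at most $f(n)^2$. By (4), order $\theta'$ is attained. As $\theta'<\theta(M)$ was arbitrary, order $\theta(M)$ is attained. ∎

## 5 The Optimal Orders

Condition (5) can always be met at order $1/S$.

**Lemma 2** – Every communicating process has a balanced function $h$ with values in $[-1,0]$ such that $h(x,a)\le h(x)-1/S$ for all suboptimal pairs.

**Proof** – Fix a deterministic optimal policy, and perturb it by giving every other action probability $\epsilon$. Let $\mu_\epsilon$ be the stationary distribution on pairs. Some state has probability at least $1/S$. Every state is within $S-1$ transitions of it, so $c\epsilon^S\le\mu_\epsilon\le1$.

Let $h$ be a limit point of $\ln\mu_\epsilon/(S\ln(1/\epsilon))$ as $\epsilon\to0$. It has the stated range and satisfies the stated inequalities. It is balanced because the stationary flows into and out of each set of states are equal. ∎

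For this $h$, inequality (5) is automatic when $D(M,M')$ is nonempty. The only other case is $M'=M$. So the condition of Theorem 2 holds at every $M$ with $\theta(M)\le1/S$, whatever orders are demanded elsewhere.

Now suppose that $M$ has a unique optimal action $a^*(x)$ at each state. Let $\theta^*(M)$ be the supremum of those $\theta>0$ for which some $G(M)$-balanced $h$ satisfies

$$h(x,a)\le h(x,a^*(x))-\theta\quad\text{for all }a\ne a^*(x),\tag{9}$$

$$h(x,a^*(x))\le1+h(D(M,M'))\quad\text{for all alternatives }M'\text{ in which }(x,a^*(x))\text{ is suboptimal}.\tag{10}$$

**Theorem 3** – Let $\mathcal M$ be a semialgebraic family. For processes with a unique optimal policy, the following hold.

1. $\theta^*(M)$ is rational or infinite, and it is at least $1/S$.
2. No consistent strategy attains an order greater than $\theta^*(M)$ in $M$.
3. For every finite $\theta\ge1/S$, a single consistent strategy attains order $\theta$ in all $M$ with $\theta^*(M)\ge\theta$. The same strategy attains order $1/S$ in every other process of $\mathcal M$, including those with ties.

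**Proof** – Select one term from the maximum in each inequality, as in Step 2 of the proof of Theorem 2. This gives a graph whose arcs have length $0$ for balance, $-\theta$ for (9), and $1$ for (10). The system is solvable exactly when some selection has no negative cycle. Therefore

$$\theta^*(M)=\max_{\text{selections}}\ \min_{\text{simple cycles}}\ \frac{\text{number of arcs from (10)}}{\text{number of arcs from (9)}},$$

where cycles with zero denominator are ignored and an empty minimum is infinite. This proves rationality, and it shows that a finite supremum is attained. For fixed $\theta$, the solvability of such a system is a mean payoff game [1].

Suppose that a consistent strategy attains order $\theta$ in $M$. Applying (6) with $M'=M$ shows that $N_t(x,a^*(x))/N_t(x)\to1$ and that $h_t$ satisfies (9) up to $o(1)$. Next apply (6) to $z=(x,a^*(x))$ and an alternative in which it is suboptimal. By consistency, the first term of the maximum is $O(N_t(x)^{3/4})$, which is eventually smaller than $N_t(z)$. So $h_t$ satisfies (10) up to $o(1)$. Step 2 of the proof of Theorem 2 now gives an exact balanced solution. Hence $\theta\le\theta^*(M)$, which is the second assertion.

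For the third assertion, demand order $\theta$ where $\theta^*\ge\theta$ and order $1/S$ elsewhere. The value of $\theta^*(M)$ is determined by $G(M)$, by $a^*$, and by the list of states and sets $D$ occurring in (10). These data have finitely many possible values, each taken on a semialgebraic set by the Tarski–Seidenberg theorem. So Theorem 2 applies.

Where $\theta^*(M)\ge\theta$, condition (5) follows from (9) if $a\ne a^*(x)$, since no demanded order exceeds $\theta$. It follows from (10) if $a=a^*(x)$. At all other processes we use Lemma 2. The resulting strategy is consistent, because it attains a positive order everywhere.

Finally, the second and third assertions together give $\theta^*(M)\ge1/S$. ∎

The next theorem settles the worst case. It shows that the threshold in Theorem 1 cannot be improved by any method.

**Theorem 4** – Suppose that every state has at least two actions, and let $\mathcal M=\mathcal F$.

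1. Some persistent strategy attains order $1/S$ in every process.
2. There is a process $M$ with $\theta^*(M)=1/S$. Thus, for every consistent strategy and every $\theta>1/S$, some state has $R_x^M(n)>L_\theta(n)$ for infinitely many $n$.
3. Let $S\ge2$. If a persistent strategy has total regret $O(\log T)$ in every process, then some state of this $M$ has $R_x^M(n)\ge cn$ for all large $n$.

**Proof** – The first assertion is contained in Theorem 3.

*Step 1. A Chain* – Number the states $1,\dots,S$, and let all costs be Bernoulli. The action *return* leads to state 1 at mean cost $1/2$. The action *advance* leads from $i$ to $i+1$, and from $S$ to 1, at mean cost $1/2+\delta$, where $\delta=\gamma^S/(4S)$. Any further actions behave like advance. Return is uniquely optimal, and $V^*$ is the constant $V=1/(2(1-\gamma))$.

Let $z^*$ be advance at $S$, and obtain $M'$ by lowering its mean cost to $1/4$. Starting at state 1 in $M'$, going around once and then returning forever costs at most

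$$V+(S-1)\delta-\gamma^{S-1}/4<V.$$

So return is suboptimal at state 1 in $M'$, and (10) requires $h(1)\le1+h(z^*)$.

Balance for $U=\{i+1\}$, together with (9), gives $h(i+1)\le h(i)-\theta$ for $i<S$. Hence $h(z^*)\le h(1)-S\theta$, and so $\theta\le1/S$. Theorem 3 now gives the second assertion.

*Step 2. Logarithmic Total Regret* – By Markov's inequality, with probability at least $3/4$ in $M$, at most $C\ln T$ advancing steps occur before time $T$. On this event $N_T(S)\le C\ln T+1$. For large $T$, return is also used at least $T/2$ times at state 1.

In $M'$, the probability of using return that often at state 1 is $O(\ln T/T)$. On the event $N_T(z^*)\le c\ln T$, the likelihood ratio of $M$ to $M'$ is at most $T^{1/2}$ if $c$ is small. The probability in $M$ that both of these happen therefore tends to zero.

So for large $T$, with probability at least $1/2$, the pair $z^*$ is used more than $c\ln T$ times within the first $C\ln T+1$ visits to $S$. Taking $T=\lfloor e^{(n-1)/C}\rfloor$ and using (1) gives $R_S^M(n)\ge cn$. ∎

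By bounded convergence, a strategy as in the third assertion is not almost surely asymptotically optimal on average at state $S$. Advancing in $M$, and returning at state 1 in $M'$, are also strictly suboptimal for average cost. The same proof therefore applies to persistent strategies with logarithmic average-cost regret.

Our last theorem shows that the formula for $\theta^*$ does not reduce to the reciprocal of a path length. It also shows that the dependence of the strategy on $\theta$ in Theorem 3 is unavoidable.

**Theorem 5** – Fix any $0<\gamma<1$.

1. Every rational number in $(0,1]$ equals $\theta^*(M)$ for some process $M$, relative to the full family on its states and actions.
2. For a full family with eight states, there are two processes with optimal orders $3/4$ and at least $1$, such that no consistent strategy attains order $3/4$ in the first and order $1$ in the second.

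**Proof** – Write the number as $p/q$ with $3\le p\le q$, not necessarily in lowest terms.

*Step 1. The Process* – The states are a home state $o$ together with $u_1,\dots,u_{p-2}$, $y_1,\dots,y_{q-2}$ and $d_1,\dots,d_q$. Costs are Bernoulli and independent of the next state. Every state has a return action leading to $o$ at mean cost $\beta=(1-\gamma)/2$. The other actions form three paths:

- The first is $o\to u_1\to\cdots\to u_{p-2}\to d_1$. Its $p-1$ actions have mean cost $3/4$.
- The second is $o\to y_1\to\cdots\to y_{q-2}$, followed by a jump to a uniformly random $d_j$. Its $q-1$ actions have mean cost $3/4$. Call its first pair $z^1$ and its last pair $z^\circ$.
- The third is $d_1\to\cdots\to d_q\to o$. Its actions have mean cost $\beta+\delta$, where $\delta=\beta\gamma^q/(2q)$. Call its last pair $z^*$.

Return is uniquely optimal, and $V^*=1/2$ everywhere. Any process that agrees with $M$ on the pairs at $o$ has optimal value $1/2$ at $o$, because the other actions there have immediate mean cost $3/4$.

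*Step 2. The Order Is at Most $p/q$* – Let $h$ be a balanced solution of (9) and (10) with $\theta\ge p/q$, shifted so that $h(o)=0$.

Take a pair $z$ of the first path, leading from $x$ to $x'$, and lower its mean cost to $\beta/2$. The optimal value at $x$ drops below $1/2$, which no policy avoiding $z$ can achieve. So return becomes suboptimal at $x$. By (10) and balance, $h(x)\le1+h(z)\le1+h(x')$. Adding these inequalities along the path gives $h(d_1)\ge1-p$.

Now lower only the mean cost of $z^*$ to $\beta/2$. Return at $d_1$ still has Q-value $1/2$. Following the third path costs at most $1/2+(q-1)\delta-\gamma^{q-1}\beta/2<1/2$. So (10) gives $h(z^*)\ge h(d_1)-1$.

Balance at single states, together with (9), gives

$$h(z^\circ)\le h(z^1)-(q-2)\theta,\qquad h(d_j)\le\max\{h(z^\circ),\,h(d_{j-1})-\theta\}\quad(j\ge2).$$

Hence $h(z^*)\le\max\{h(z^\circ)-\theta,\ h(d_1)-q\theta\}$. The second term is less than $h(d_1)-1$, so the first term must be the maximum. Altogether,

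$$-p\le h(d_1)-1\le h(z^*)\le h(z^\circ)-\theta\le h(z^1)-(q-1)\theta\le-q\theta.$$

Thus $\theta=p/q$ and equality holds throughout. In particular,

$$h(z^1)=-p/q,\qquad h(d_j)\le1-p\quad\text{for all }j.\tag{11}$$

*Step 3. The Order Is at Least $p/q$* – Put $\theta=p/q$, and give the return actions the heights

$$h(o)=0,\quad h(u_i)=-i,\quad h(y_i)=-i\theta,\quad h(d_1)=1-p,\quad h(d_j)=\theta-p\ \ (j\ge2).$$

Place each action of the first path one unit below its state, and each action of the second path $\theta$ below its state. Give every action of the third path height $-p$. Then (9) holds.

Every state $x$ can be reached from $o$ through pairs of height at least $h(x)$. Every successor of a pair $z$ has a return action of height at least $h(z)$. So every transition of $z$ lies on a closed walk of pairs of height at least $h(z)$, which implies balance.

To check (10), let $M'$ agree with $M$ on all pairs of height at least $h(x)-1$. These include all pairs at $o$ and at $x$. If $x$ is one of the $d_j$, they also include all pairs at $d_1,\dots,d_q$. Return at $x$ then has Q-value $1/2$ in $M'$. It is optimal, by backward induction along the third path if $x=d_j$, and because $3/4>1/2$ otherwise. This proves (10), and hence the first assertion.

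*Step 4. Two Incompatible Processes* – Take $p=3$ and $q=4$, which gives eight states. Obtain $M''$ by raising the mean costs on the third path to $3/4$. In $M''$, give return at $x$ the height $-\mathrm{dist}(o,x)$, where distance is measured in the transition graph. Place all other actions one unit below their state. The verification in Step 3 applies, now using only the pairs at $o$ and at $x$. So $\theta^*(M'')\ge1$.

Suppose that a consistent strategy attains order $3/4$ in $M$ and order $1$ in $M''$. In $M$, the heights $h_t$ satisfy balance, (9) and (10) up to $o(1)$, with $\theta=3/4$. By (6), they also satisfy (5) up to $o(1)$ for the pair $z^1$, the alternative $M''$ and order 1.

Step 2 of the proof of Theorem 2 gives an exact solution $h$ of all these inequalities together. Normalize it so that $h(o)=0$. Then (11) yields

$$-3/4=h(z^1)\le\max\{-1,\ 1+h(D(M,M''))\}=-1,$$

which is a contradiction. ∎

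## 6 Discussion

Requiring optimal behavior at every state, on that state's own clock, changes the scale on which learning is measured. With two or more states, no consistent strategy can guarantee any power of the logarithm. The best general order is $1/S$, and Q-learning approaches it by exploring with probability $L_\theta(n)/n$ on the $n$th visit. Theorem 2 describes exactly when better orders can be obtained on part of a family.

The results have limits. They are asymptotic, and the constants depend on the process. An order determines a rate only up to $o(1)$ in height, so it does not distinguish a rate from its square. A finer theory would have to account for the interpolation chosen for $\phi$, and it would be needed to describe processes with $\theta^*=\infty$.

There are also practical questions. The strategy of Section 4 uses quantifier elimination, and we make no claim that it is efficient. The strategy of Section 3 is simple and works for any cost distributions on $[0,1]$, but it stores its unused samples. We do not know whether the orders of Theorem 3 can be attained by a learner that keeps only a Q-table and visit counts.
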